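# Beating One Half in Social Ad Sequencing: The Optimal Non-Adaptive Ratio When Sharing Probabilities Are at Most q

Claude

*Autonomous unpublished manuscript*

## Abstract

In social ad sequencing, a platform shows a list of ads to each arriving user, and shared ads spread through a social network. Tang (AAAI 2018) proved that a greedy algorithm earns half of the non-adaptive offline optimum under adversarial arrivals. We determine the optimal competitive ratio $\rho(q)$ against this benchmark when all sharing probabilities are at most $q$. It satisfies $\rho(q)\ge 2/(3+q)$, so it exceeds $1/2$ for every $q<1$ and exceeds $1-1/e$ for $q\le 0.16$. For fixed rational $q$ and fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves $\rho(q)-\varepsilon$ on every network, against an oblivious adversary and without feedback. No online policy beats $\rho(q)$, even with full feedback and unlimited computation. We also show that $1/2$ cannot be improved when $q=1$, or for any $q$ when the offline benchmark is adaptive.

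## Introduction

An ad shown on a social network earns revenue from its viewer and from everyone who receives it through a chain of shares. Tang (2018) modeled this by combining cascade browsing with independent cascade diffusion. Theorem 1 of that paper states that giving each arriving user the sequence of largest marginal revenue is $1/2$-competitive.

That proof uses only monotonicity and submodularity, and $1/2$ is a known barrier for online submodular allocation. Social advertising has two further features: revenue is a coverage function of the users who share, and a user rarely shares with certainty. Tang's experiments, for example, draw these probabilities from $[0,0.1]$. We determine what the two features are worth together. Let $q\in(0,1]$ bound the probability that an arriving user shares an ad she examines. The network, its diffusion probabilities and the numbers of ads and slots are unrestricted.

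Our contributions are the following.

- We give a randomized non-adaptive algorithm with ratio $\rho(q)-\varepsilon$ against the non-adaptive offline optimum, where $\rho(q)\ge 2/(3+q)$ is defined in (3) (Theorem 1). For $q=0.1$ the guarantee rises from $0.5$ to at least $0.645$.
- We show that a new algorithm is needed, because greedy remains only $1/2$-competitive for every $q<1$ (Proposition 1).
- We prove that no online policy beats $\rho(q)$, whatever feedback and computing power it has (Theorem 2). In particular, $\rho(1)=1/2$.
- Against the adaptive offline optimum, we prove that no online policy beats $1/2$ for any $q$ (Theorem 3). Tang's full-feedback guarantee is therefore optimal.

## Related Work

The $1/2$ bound for greedy goes back to Fisher, Nemhauser, and Wolsey (1978). Kapralov, Post, and Vondrák (2013) showed that no polynomial-time algorithm improves it for coverage valuations unless NP = RP. Udwani (2024) obtained $1/2$ with independent stochastic outcomes against an adaptive benchmark, and $1-1/e$ in special cases. Greedy beats $1/2$ in random arrival order (Buchbinder et al. 2020), which we do not assume. The benchmark matters: already in matching with stochastic rewards, non-adaptive algorithms cannot beat $1/2$ against a linear programming or adaptive benchmark (Mehta and Panigrahi 2012; Udwani 2026).

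The closest work concerns divisible items. Extending Mehta et al. (2007), Devanur and Jain (2012) found the optimal ratio for each scalar concave return function. We borrow their method of deriving prices from a differential equation whose failure yields a hard instance. Related methods handle options that benefit many agents at once (Devanur et al. 2013; Eghbali and Fazel 2016), and Patton (2025) proved a ratio of $1-1/e$ for all concave objectives with diminishing returns. Applying Patton's theorem to the Poisson relaxation of coverage (Dughmi, Roughgarden, and Yan 2011) gives $(1-1/e)(1-e^{-q})/q$ for our problem. This is always less than $2/(3+q)$, and is less than $1/2$ for $q\ge1/2$.

Our analysis differs in using two return functions: $1-e^{-x}$ for the algorithm, and $1-(1-q)^k$ for an offline solution that makes $k$ attempts. Our hard instance, a coverage version of the triangular instance of Karp, Vazirani, and Vazirani (1990), forces both functions simultaneously. This is what makes the ratio exact for every $q$.

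## Ad Sequencing Model and Propagation Model

We use Tang's basic model, without advertiser budgets.

### Advertisements and Scanning

There is a set $U$ of $n$ users and a set $\mathcal A$ of ads. Ad $i$ pays $r_i\ge0$ per influenced user. An arriving user $u$ receives a sequence $\sigma$ of at most $T\ge1$ distinct ads. On examining ad $i$, she shares it with probability $q_i(u)\le q$, and independently reads on with probability $c_i(u)$. The ad $i$ in slot $t$ is thus shared with probability
$$p_u^i(\sigma)=q_i(u)\prod_{t'<t}c_{\sigma(t')}(u)\le q .$$
We set $p_u^i(\sigma)=0$ if $i$ is not in $\sigma$. Different users act independently.

### Propagation Model

Ad $i$ spreads from its sharers by an independent cascade on a graph $G_i$. Equivalently, each edge is independently live with its diffusion probability, and $v$ is influenced if some sharer has a live path to $v$ (Kempe, Kleinberg, and Tardos 2003). Let $B_{i,v}$ be the random set of nodes with a live path to $v$, including $v$. This is the reverse reachable set of Borgs et al. (2014).

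An *element* is a pair $e=(i,B)$ with $B\subseteq U$. Put
$$\nu_e=r_i\sum_{v\in U}\Pr[B_{i,v}=B],\qquad b_e(u,\sigma)=p_u^i(\sigma)\,\mathbf 1[u\in B]\in[0,q].$$
If $V$ is the set of arriving users, the allocation $\mathcal S=\{\sigma_u\}_{u\in V}$ has expected revenue
$$f(\mathcal S)=\sum_e\nu_e\Big(1-\prod_{u\in V}\big(1-b_e(u,\sigma_u)\big)\Big).\tag{1}$$

## Problem Statement

The platform knows the network and all probabilities. An oblivious adversary fixes $V\subseteq U$ and its arrival order, and each user must be served on arrival. The *non-adaptive offline optimum* is $\mathrm{OPT}=\max_{\mathcal S}f(\mathcal S)$, the value of Tang's problem **P.A**. A policy is $\gamma$-competitive if its expected revenue is always at least $\gamma\,\mathrm{OPT}$.

Throughout, $\delta=1-q$.

**Definition 1.** A *profile* is a right-continuous step function $k:[0,\infty)\to\{1,2,\dots\}$ with finitely many jumps. With $x_k(\tau)=q\int_0^\tau k$, define
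$$\mathrm{On}(k)=\int_0^\infty e^{-\tau}\big(1-e^{-x_k(\tau)}\big)d\tau,\qquad \mathrm{Off}(k)=\int_0^\infty e^{-\tau}\big(1-\delta^{k(\tau)}\big)d\tau,\tag{2}$$
$$\rho(q)=\inf_k \frac{\mathrm{On}(k)}{\mathrm{Off}(k)}.\tag{3}$$

The profile $k\equiv1$ shows that $\rho(q)\le1/(1+q)$.

## Non-Adaptive Ad Sequencing

### The Price Function

Call a pair $(m,y)$ of nonnegative numbers *valid* if $1-\delta^k\le m+kqy$ for all integers $k\ge1$. Convex combinations of valid pairs are valid.

**Lemma 1.** *If $(m,y)$ is valid and $b_1,\dots,b_l\in[0,q]$, then $1-\prod_j(1-b_j)\le m+y\sum_jb_j$.*

*Proof:* Both sides are affine in each $b_j$, so it suffices to check $b\in\{0,q\}^l$. There the claim is the definition of validity, or $m\ge0$. □

For a bounded continuous function $y$, write $Y(x)=\int_0^xy$. Integration by parts gives, for every profile,
$$\int_0^\infty e^{-\tau}\,qk(\tau)\,y(x_k(\tau))\,d\tau=\int_0^\infty e^{-\tau}\,Y(x_k(\tau))\,d\tau.\tag{4}$$

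Define
$$h(m)=\sup_{k\ge1}\frac{1-\delta^k-m}{kq}\qquad(m\in\mathbb R).$$
This function is nonnegative, nonincreasing and $(1/q)$-Lipschitz, with $h(0)=1$. The pair $(m,h(m))$ is valid for $m\ge0$. Given $R\ge1/\rho(q)$, let $m$ be the unique solution on $[0,\infty)$ of
$$m'(x)=Re^{-x}-h(m(x)),\qquad m(0)=0.\tag{5}$$
The *price function* is $y(x)=h(m(x))$.

**Lemma 2.** *The price function is nonincreasing and $(R/q)$-Lipschitz, and $0\le y(x)\le\min\{1,Re^{-x}\}$. Every pair $(m(x),y(x))$ is valid, and*
$$m(x)+Y(x)=R(1-e^{-x}).\tag{6}$$

*Proof:* Integrating (5) gives (6), and $m'\le R$ because $h\ge0$. The other claims follow once we show that $m'>0$ everywhere.

We have $m'(0)=R-1>0$. Suppose that $m'$ has a first zero $x_0$, and put $y_0=y(x_0)=Re^{-x_0}>0$. On $[0,x_0]$, the function $m$ increases and $y\ge y_0$. Only indices $k\le1/(qy_0)$ therefore matter in the supremum defining $h(m(x))$. So $h$ is a maximum of finitely many affine functions on $[0,m(x_0)]$, and there is a right-continuous step function $j(x)\in\{1,2,\dots\}$ on $[0,x_0]$ with
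$$1-\delta^{j(x)}=m(x)+qj(x)y(x).\tag{7}$$

Freeze $j$, $m$ and $y$ at their values at $x_0$ for all $x>x_0$, and call the resulting functions $\bar j,\bar m,\bar y$. They satisfy (7) everywhere. Define a profile by $k(\tau(x))=\bar j(x)$, where $\tau(x)=\int_0^xd\xi/(q\bar j(\xi))$. Then $x_k$ is the inverse of $\tau(\cdot)$, so (7) and (4) give
$$\mathrm{Off}(k)=\int_0^\infty e^{-\tau}\,(\bar m+\bar Y)(x_k(\tau))\,d\tau .$$
For $x\le x_0$ we have $(\bar m+\bar Y)(x)=R(1-e^{-x})$. For $x>x_0$, strict concavity gives
$$(\bar m+\bar Y)(x)=R(1-e^{-x_0})+Re^{-x_0}(x-x_0)>R(1-e^{-x}).$$
Hence $\mathrm{Off}(k)>R\,\mathrm{On}(k)$, which contradicts $R\ge1/\rho(q)$. □

We next bound $\rho(q)$ in closed form.

**Lemma 3.** *For every $q\in(0,1]$, we have $\rho(q)\ge2/(3+q)$.*

*Proof:* Suppose that bounded continuous functions $m,y$ form a valid pair at every $x\ge 0$ and satisfy $m+Y\le R(1-e^{-x})$. Validity and (4) give $\mathrm{Off}(k)\le R\,\mathrm{On}(k)$ for every profile, so $\rho(q)\ge1/R$. We construct such functions with $R\le(3+q)/2$.

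*Case 1: $q\le0.55$.* Let $\kappa=q/\ln(1/\delta)\in(0,1)$, so that $\delta^k=e^{-kq/\kappa}$. The tangent to the concave function $1-e^{-z/\kappa}$ at any $z\ge0$ gives the valid pair
$$y=e^{-z/\kappa}/\kappa,\qquad m=1-e^{-z/\kappa}-zy,$$
and $dm=-z\,dy$ along this family. Put
$$\zeta=\kappa-\frac{\kappa^2}{4},\qquad t_0=\frac{1+\kappa+\sqrt{(1-\kappa)^2+\kappa^2}}{2}>1,\qquad R=\frac{t_0}{\kappa}.$$
For $t\ge t_0$, set
$$z=t-1-\kappa+\zeta/t,\qquad x=z/\kappa-\ln(t/t_0).$$
Then $z=x=m=0$ at $t_0$, and $ty=Re^{-x}$ for all $t$. Writing dots for derivatives in $t$, we have $\dot z=1-\zeta/t^2>0$, and expanding gives
$$(t-1)\dot x-\frac{z\dot z}{\kappa}=\frac{(\zeta/t-\kappa/2)^2}{\kappa t}\ge0 .$$
Thus $x$ increases strictly from $0$ to $\infty$, and we may regard $m$ and $y$ as functions of $x$. The same inequality yields
$$\frac{d}{dt}(m+Y)=y\Big(\frac{z\dot z}{\kappa}+\dot x\Big)\le ty\dot x=Re^{-x}\dot x,$$
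so $m+Y\le R(1-e^{-x})$.

It remains to bound $R$. With $\beta=1/\kappa-1=\sum_{j\ge1}q^j/(j+1)$, we have $2R=2+\beta+\sqrt{1+\beta^2}$. The quantity $\beta+\sqrt{1+\beta^2}$ is convex in $q$ and equals $1$ at $q=0$. At $q=0.55$ we have $\beta<0.452$, so it is less than $1.55$. It is therefore at most $1+q$ on $[0,0.55]$, as required.

*Case 2: $q>0.55$.* Put $R=(3+q)/2$. The pairs $(0,1)$, $(q^2,\delta)$ and $(1,0)$ are valid. For the middle pair this follows from $1-\delta^k\le q+(k-1)q\delta$. If $q=1$, take $y=e^{-x}$ and $m=1-y$.

Otherwise let $a=R/(1+q)>1$. Let $x_1$ be the point at which the decreasing function $g(x)=ae^{-x}-(a-1)e^{x/q}$ equals $\delta$. Define
$$\begin{aligned}
y&=g(x), & m&=q(1-y) &&\text{for }x\le x_1,\\
y&=\delta e^{x_1-x}, & m&=1-(1+q)y &&\text{for }x\ge x_1 .
\end{aligned}$$
These pairs move continuously along the two segments joining the three valid pairs, starting at $(0,1)$. The derivative of $m+Y$ is $Re^{-x}$ before $x_1$ and $(2+q)\delta e^{x_1-x}$ afterwards. It suffices to prove that $e^{-x_1}\ge w$, where $w=(2+q)\delta/R$.

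The function $(1-q)2^q$ is decreasing and $0.675<2^{-0.55}$, so $w\le\frac32\delta\le2^{-q}$. Consequently
$$g\big(\ln(1/w)\big)=\frac{(2+q)\delta}{1+q}-\frac{\delta\,w^{-1/q}}{2(1+q)}\le\delta .$$
Hence $x_1\le\ln(1/w)$. □

### Algorithm Design

Fix $\varepsilon\in(0,1)$. By Lemma 3, we can choose a rational $R\in[1/\rho(q),2]$ with $1/R\ge\rho(q)-\varepsilon/2$. Let $y$ be the price function from (5), and put
$$L=\lceil4n/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{8n|\mathcal A|}.$$

The algorithm keeps numbers $x_{u,i}$, initially zero. The *load* of $e=(i,B)$ is $x_e=\sum_{u\in B}x_{u,i}$. The current *weight* of ad $i$ for user $u$ is
$$W_i(u)=\sum_{B\ni u}\nu_{(i,B)}\,y(x_{(i,B)}).$$

**Algorithm 1** Price-Based Ad Sequencing (on the arrival of $u$)

1. For $\ell=1,\dots,L$:
   - Compute estimates $\widehat W_i\ge0$ with $\mathbb E|\widehat W_i-W_i(u)|\le\eta r_i$ for all $i$.
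   - Find a sequence $\sigma^\ell$ that maximizes $\sum_i\widehat W_i\,p_u^i(\sigma)$.
   - Add $p_u^i(\sigma^\ell)/L$ to $x_{u,i}$ for all $i$.
2. Show $u$ one of $\sigma^1,\dots,\sigma^L$, drawn uniformly with fresh randomness.

**Lemma 4.** *For fixed rational $q$ and fixed $\varepsilon$, Algorithm 1 runs in polynomial time.*

*Proof:* For nonnegative weights $w_i$, a sequence of at most $T$ ads maximizing $\sum_iw_ip_u^i(\sigma)$ can be found in polynomial time by dynamic programming (Kempe and Mahdian 2008; see also Lemma 1 of Tang 2018).

To estimate $W_i(u)/r_i$, sample the live edges of $G_i$ and sum $y(x_{(i,B_{i,v})})$ over the nodes $v$ reachable from $u$. This sum is unbiased and lies in $[0,n]$. An average of $\lceil n^2/\eta^2\rceil$ samples has expected absolute error at most $\eta/2$. Evaluating $y$ to accuracy $\theta=\eta/(2n)$ adds at most $\eta/2$.

Since $y(x)\le2e^{-x}$, we may return $0$ for $x>\ln(2/\theta)$. On the remaining interval, Euler's method for (5) with step $s$ has error $O(s(2/\theta)^{1/q})$. This remains true when $h$ is evaluated to accuracy $s$ by discarding the indices $k>1/(qs)$. An inverse polynomial step size therefore suffices. □

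**Theorem 1.** *If all sharing probabilities are at most $q$, Algorithm 1 is $(\rho(q)-\varepsilon)$-competitive against the non-adaptive offline optimum. In particular, its ratio is at least $2/(3+q)-\varepsilon$.*

*Proof:* Let $X_e$ be the final load of $e$, and let $\mathrm{ALG}$ be the expected revenue. Step 1 never uses the draws made in Step 2. Conditional on all the lists $\sigma^1,\dots,\sigma^L$, the displayed sequences are therefore independent, and $u$ shares $i$ with probability $x_{u,i}$. From (1) and $1-x\le e^{-x}$,
$$\mathrm{ALG}\ge\mathbb E\sum_e\nu_e(1-e^{-X_e}).\tag{8}$$

Let $\{\sigma_u^*\}$ be an optimal allocation, and put $z_e=\sum_{u\in V}b_e(u,\sigma_u^*)$. Lemmas 1 and 2 give, in every run,
$$\mathrm{OPT}\le\sum_e\nu_e\big(m(X_e)+z_e\,y(X_e)\big).\tag{9}$$

We bound the second term using the potential $\Phi=\sum_e\nu_eY(x_e)$. Consider iteration $\ell$ for user $u$. It raises $x_e$ by $d_e=b_e(u,\sigma^\ell)/L\le q/L$. As $y$ is $(2/q)$-Lipschitz,
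$$Y(x_e+d_e)-Y(x_e)\ge d_e\big(y(x_e)-1/L\big).$$
The sum $\sum_e\nu_eb_e(u,\sigma^\ell)$ is the revenue from serving $u$ alone, so it is at most $\mathrm{OPT}$. Thus $\Phi$ increases by at least
$$\frac1L\sum_iW_i(u)\,p_u^i(\sigma^\ell)-\frac{\mathrm{OPT}}{L^2}.$$

Let $\xi=\sum_iq_i(u)|\widehat W_i-W_i(u)|$, which bounds the estimation error in the value of any sequence. Since $r_iq_i(u)\le\mathrm{OPT}$, we have $\mathbb E\xi\le\eta|\mathcal A|\,\mathrm{OPT}$. The choice of $\sigma^\ell$ and the monotonicity of $y$ imply
$$\sum_iW_i(u)p_u^i(\sigma^\ell)\ge\sum_iW_i(u)p_u^i(\sigma_u^*)-2\xi\ge\sum_e\nu_e\,b_e(u,\sigma_u^*)\,y(X_e)-2\xi .$$
Summing over all users and iterations,
$$\mathbb E\sum_e\nu_eY(X_e)\ge\mathbb E\sum_e\nu_ez_e\,y(X_e)-\Big(\frac nL+2\eta n|\mathcal A|\Big)\mathrm{OPT}.$$
The last coefficient is at most $\varepsilon/2$. Combining this with (9), (6) and (8) gives
$$(1-\varepsilon/2)\,\mathrm{OPT}\le\mathbb E\sum_e\nu_e\big(m(X_e)+Y(X_e)\big)\le R\cdot\mathrm{ALG}.$$
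Finally, $(1-\varepsilon/2)/R\ge\rho(q)-\varepsilon$. □

One need not compute $\rho(q)$ to obtain the explicit bound. The same proof with $R=(3+q)/2$ gives the ratio $2/(3+q)-\varepsilon$.

Greedy, by contrast, gains nothing from small sharing probabilities.

**Proposition 1.** *For every $q\in(0,1)$, the algorithm that always chooses the sequence of largest marginal revenue has competitive ratio at most $1/2$.*

*Proof:* Take two ads with $r_i=1$, $q_i(u)=q$ and $c_i(u)=0$. All edges have probability one. There are $2l$ arriving users, each with edges in $G_1$ to the same $H$ audience nodes. For $j\le l$, user $j$ also has edges in $G_2$ to $\lceil\delta^{j-1}H\rceil-1$ private nodes.

By induction, greedy always shows ad 1 first. Its marginal revenue for user $j$ is $q(1+\delta^{j-1}H)$, which exceeds that of ad 2. Greedy therefore earns at most $H+2l$. Showing ad 2 to the first $l$ users and ad 1 to the others earns at least $2(1-\delta^l)H$. Let $H\to\infty$ and then $l\to\infty$. □

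## Adaptive Ad Sequencing

We now allow the online policy to be randomized, to use unlimited computation, and to observe every share and cascade before the next arrival. One family of networks bounds its performance against both offline benchmarks.

### A Family of Hard Instances

Fix positive integers $d\le K$, $M>d+K$ and $H$. There are $J=M^2$ rounds, with group sizes $k_1,\dots,k_J$.

The ads are $\mathbb Z_K=\{0,\dots,K-1\}$. All have $r_i=1$, $q_i(u)=q$ and $c_i(u)=0$, so each user examines one ad. For every word $\omega\in\{0,\dots,M-1\}^J$ there are $H$ *audience nodes*, which never arrive.

For $s=(s_1,\dots,s_J)\in\mathbb Z_K^J$, put
$$D_j(i)=\{i+s_j,\dots,i+s_j+d-1\}\subseteq\mathbb Z_K .$$
The pair $(i,\omega)$ is *alive* in round $j$ if $\omega_{j'}\notin D_{j'}(i)$ for all $j'<j$. It *retires* in round $j$ if it is alive and $\omega_j\in D_j(i)$.

For every $j$, every prefix $(s_1,\dots,s_{j-1})$ and every $g\in\mathbb Z_K$, the network contains a group of $k_j$ users. In $G_i$, each of them has an edge of probability one to the audience nodes of every $\omega$ such that $(i,\omega)$ is alive in round $j$ and $\omega_j=g$. There are no other edges.

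The adversary draws $s$ uniformly. In round $j$, the $K$ groups belonging to the true prefix arrive. The network is thus fixed and known, while $s_j$ is independent of everything that happens through the end of round $j$.

We divide all revenues by $KHM^J$. The arriving users themselves then contribute an amount that tends to zero as $H\to\infty$, uniformly over policies. The rest, which we call *audience revenue*, is the probability that ad $i$ reaches the nodes of $\omega$ for a uniformly random pair $(i,\omega)$. This pair retires in round $j$ with probability
$$\pi_j=(1-d/M)^{j-1}\,d/M .$$

**Lemma 5.** *Averaged over $s$, the audience revenue of any online policy is at most*
$$\Big(1-\frac dM\Big)^J+\sum_{j=1}^J\pi_j\left[1-\exp\Big(-\frac{q\sum_{j'<j}k_{j'}}{M-d-K}\Big)+\frac{qk_j}{K}\right].\tag{10}$$

*Proof:* Let $N_{j,g,i}$ indicate that some member of group $g$ shares ad $i$ in round $j$. Each user examines at most one ad and shares it with probability $q$, so
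$$\mathbb E\sum_{g,i}N_{j,g,i}\le Kqk_j.\tag{11}$$

The first term of (10) accounts for pairs that never retire. Now condition on the random pair retiring in round $j$. This event has probability $\pi_j$ given any values of $i$, $s$ and the policy's run, so the conditioning does not change their joint law. Given those values, the coordinates $\omega_{j'}$ for $j'<j$ are independent and uniform outside $D_{j'}(i)$, and $\omega_j$ is uniform in $D_j(i)$.

The pair is therefore reached in the rounds $j'<j$ independently, with probabilities at most
$$a_{j'}=\frac{\sum_gN_{j',g,i}}{M-d}\le\frac K{M-d}.$$
From $1-a\ge e^{-a/(1-a)}$ we obtain
$$1-a_{j'}\ge\exp\Big(-\frac{\sum_gN_{j',g,i}}{M-d-K}\Big).$$
Since $i$ is uniform, (11) gives $\mathbb E\sum_gN_{j',g,i}\le qk_{j'}$. By Jensen's inequality, the probability of being reached before round $j$ is at most the term $1-\exp(\cdot)$ in (10).

In round $j$ itself, $s_j$ is uniform and independent of $i$ and of that round's indicators. Hence $\omega_j$ is uniform on $\mathbb Z_K$ and independent of them. By (11), the pair is reached in this round with probability at most $Kqk_j/K^2$. No later user has an edge to it. □

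### Comparison with the Non-Adaptive Optimum

**Theorem 2.** *For every $q\in(0,1]$, no online policy has competitive ratio above $\rho(q)$ against the non-adaptive offline optimum on instances with sharing probabilities at most $q$. This holds even with full feedback and unlimited computation.*

*Proof:* Fix a profile $k$, and take $d=1$ and $k_j=k(j/M)$. An offline solution can show ad $g-s_j$ to all of group $g$ in round $j$. Each pair retiring in that round is then reached with probability at least $1-\delta^{k_j}$. For every $s$, its audience revenue is at least $\sum_j\pi_j(1-\delta^{k_j})$.

As $M\to\infty$, the weights $\pi_j$ at the points $j/M$ converge to the measure $e^{-\tau}d\tau$. The offline bound thus tends to $\mathrm{Off}(k)\ge q$, while the limit of (10) is at most $\mathrm{On}(k)+q\max k/K$.

Choose $K$, then $M$, then $H$ large. For any policy, some fixed $s$ gives no more than the average revenue. On that arrival sequence, the policy's ratio exceeds $\mathrm{On}(k)/\mathrm{Off}(k)$ by at most an arbitrarily small amount. Taking the infimum over profiles completes the proof. □

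Theorems 1 and 2 together show that $\rho(q)$ is the supremum of the achievable competitive ratios.

### Comparison with the Adaptive Optimum

The *adaptive offline optimum* is the largest expected revenue of a full-feedback policy that knows the arrival sequence in advance.

**Theorem 3.** *For every $q\in(0,1]$, no online policy has competitive ratio above $1/2$ against the adaptive offline optimum on instances with sharing probabilities at most $q$.*

*Proof:* Take $k_j=\lceil d/q\rceil$ for all $j$, so that $d\le qk_j\le d+1$. As $M\to\infty$, with $\tau=jd/M$, the limit of (10) is at most
$$\int_0^\infty e^{-\tau}\big(1-e^{-(1+1/d)\tau}\big)d\tau+\frac{d+1}K=\frac{d+1}{2d+1}+\frac{d+1}K .$$

For group $g$ in round $j$, an offline policy considers the $d$ ads $i$ with $g\in D_j(i)$. It shows each to successive members until it is shared, and then moves to the next. The number of these ads that are shared is distributed as $\min\{d,Z\}$, where $Z$ is binomial with parameters $k_j$ and $q$. Since $\mathbb EZ\ge d$,
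$$\mathbb E\min\{d,Z\}\ge d-\mathbb E|Z-\mathbb EZ|\ge d-\sqrt{d+1}.$$
For a random pair retiring in round $j$, the pair $(i,\omega_j)$ is uniform among the $Kd$ pairs $(i,g)$ with $g\in D_j(i)$. So for every $s$, the offline audience revenue is at least $(1-\sqrt{d+1}/d)\sum_j\pi_j$, and $\sum_j\pi_j\to1$.

Choose $d$, $K$, $M$ and $H$ large in that order, and fix $s$ as in Theorem 2. □

## Performance Evaluation

The table compares proved guarantees against the non-adaptive offline optimum. Entries are rounded down and omit the arbitrarily small loss $\varepsilon$. We report no experiments.

| $q$ | 0.1 | 0.25 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| Greedy (Tang 2018) | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Patton (2025) on the Poisson relaxation | 0.601 | 0.559 | 0.497 | 0.416 | 0.399 |
| Algorithm 1, using only $\rho(q)\ge2/(3+q)$ | 0.645 | 0.615 | 0.571 | 0.512 | 0.500 |

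## Conclusion

When sharing probabilities are at most $q$, the optimal competitive ratio for social ad sequencing against the non-adaptive offline optimum is $\rho(q)\ge2/(3+q)$. This improves on $1/2$ for every $q<1$. Neither the condition $q<1$ nor the choice of benchmark can be dropped. We have not treated advertiser budgets, and we do not improve Tang's partial-feedback guarantee against the adaptive optimum.
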